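# Reference Points and Reinforcement: Learning Values and Actions from a Single Signal

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies an agent who uses one signal, her gain or loss relative to a reference point, both to revise the reference point and to reinforce the action she took. She chooses in proportion to accumulated reinforcement, truncated at a positive floor, and her step sizes decline polynomially. In any finite stochastic game, against any opponent, her reference points in recurrent states are asymptotically at least the smallest solution of the maxmin equation for the associated recursive preferences. The maxmin is over pure actions if the floor is fixed and over mixed actions if it grows slowly. In decision problems whose Bellman equation has a unique solution, she learns the optimal values and, in frequency, the optimal actions in recurrent states. Under further regularity conditions her mistakes grow as an explicit multiple of the square root of her experience. With a fixed floor, proportional choice is the only power rule which gives the guarantee for all admissible step sizes.

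Keywords: reference points, reinforcement learning, recursive preferences, actor-critic, stochastic games

JEL Nos: C730, D830, D870

## 1. Introduction

A gain or loss can teach two things: what to expect and what to do. Beggs (2015, 2022) studies the first. He shows that temporal-difference learning with a non-linear gain-loss function can lead to the recursive preferences of Epstein and Zin (1989). To obtain choices he uses Q-learning, in which the agent values every action, computes a maximum and is assumed to experiment enough. He notes that it is disputed whether the brain learns in this way. He also notes that in the tradition of Erev and Roth (1998) adequate experimentation has to be proved.

The main alternative in neuroscience is the actor-critic model, in which a single prediction error revises expectations and reinforces actions (Barto et al. (1983), O'Doherty et al. (2004)). Such an agent never compares the values of two actions. Her reference points depend on her behavior, and her behavior depends on her reference points. If learning is to explain recursive preferences, one needs to know whether this agent comes to act on them.

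This paper shows that she does, in finite environments and with suitably declining step sizes, when reinforcement takes the Erev-Roth form. The main result does not require stationarity. Whatever an opponent does, the agent's reference points in states which recur are asymptotically at least the smallest solution of the recursive maxmin equation. The result is global, allows kinks, and assumes neither ergodicity nor contraction. In a decision problem whose Bellman equation has a unique solution, it implies that she learns to behave optimally. This includes the homothetic Epstein-Zin preferences used in macroeconomics, which need not satisfy the translation-subinvariance condition of Beggs (2015).

The proof rests on an accounting identity. Because the same signal moves reference points and propensities, accumulated reinforcement measures how far the reference point can fall before the agent abandons her habits. The identity also yields an exact law for her mistakes, and it explains why choice should be proportional to reinforcement.

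In economics the closest rule is that of Erev et al. (1999), where reinforcement is measured from an adjustable reference point and propensities are truncated. That rule is for static tasks and has constant adjustment speeds. Beggs (2005) proves optimality and payoff guarantees for Erev-Roth learning with positive reinforcements in repeated static problems and games. Börgers and Sarin (2000) find that endogenous aspirations can cause persistent errors. Gilboa and Schmeidler (1996) obtain optimal frequencies in static problems from cumulative gains, provided aspirations are exogenously raised infinitely often. Mihatsch and Neuneier (2002) and Shen et al. (2014) study Q-learning with non-linear prediction errors. Bellini et al. (2025) study the evaluation of a fixed lottery.

In machine learning, Konda and Borkar (1999) analyze actor-critic schemes by making the actor asymptotically slower than the critic. Kumar et al. (2024) and Hamza and Chen (2026) obtain global convergence on a single time scale. They prescribe the actor's step sizes and treat expected payoffs in stationary environments. Simultaneous evaluation and improvement is delicate: Chen (2026) finds cycles in optimistic policy iteration when states are updated at unequal rates. For stochastic games there are purpose-built algorithms which use separate time scales (Sayin et al. (2021)), importance weighting (Jin et al. (2021), Cai et al. (2023)) or solutions of stage games (Huang et al. (2019)). The rule here uses none of these devices. The results for it appear to be new even when gains are linear.

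Section 2 gives the background and Section 3 the model. Section 4 explains the mechanism in a static environment. Section 5 contains the main results. Section 6 considers two learners and other choice rules. Section 7 derives the law of mistakes, and Section 8 concludes. Proofs are in the Appendix.

## 2. Background

In temporal-difference learning the agent holds a reference point $V(s)$ for each state $s$. If she receives $r$ and moves to $s'$, she experiences the gain

$$\delta=\Phi\big(r+\beta V(s')-V(s)\big) \tag{1}$$

and adds a small multiple of $\delta$ to $V(s)$. Here $0\le\beta<1$, and $\Phi$ is Lipschitz and strictly increasing with $\Phi(0)=0$. Loss aversion corresponds to a kink at zero.

More generally, Beggs (2015) takes a gain-loss function $\Psi$ and an intertemporal aggregator $W$ and uses a gain of the form

$$\delta=\Psi\big(V(s'),\tilde W(r,V(s))\big), \tag{2}$$

where $\tilde W(r,\cdot)$ is the inverse of $W(r,\cdot)$. Let $GC(X)$ be the solution $w$ of $E\Psi(X,w)=0$. This is a certainty equivalent in the class of Chew (1989) and Dekel (1986). If $r$ is not random, the expected gain vanishes exactly when $V(s)=W(r,GC(V(s')))$, which is the Epstein-Zin recursion.

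In Erev-Roth learning the agent holds a propensity for each action. She chooses with probabilities proportional to these propensities and adds the reinforcement she receives to the propensity of the chosen action. The model below uses $\delta$ as that reinforcement. Since $\delta$ may be negative, propensities are truncated at a floor.

## 3. General Model

The environment is a finite stochastic game.

- There are finite sets $S$ of states, $A$ of actions for the agent and $B$ of actions for an opponent. Let $m=|A|$.
- In period $t$ the state is $s_t$. The agent chooses $a_t$ and the opponent simultaneously chooses $b_t$. He may use any randomized, history-dependent strategy.
- The payoff and next state $(r_t,s_{t+1})$ are drawn from a finitely supported distribution $p(\cdot\mid s_t,a_t,b_t)$.

The agent does not know $p$ and does not observe $b_t$. If $B$ is a singleton, the environment is a *decision problem* and $b$ is dropped from the notation. A state is *recurrent* on a sample path if it is visited infinitely often.

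Reference points lie in an interval $I=[\underline v,\bar v]$. The gain is $G(r,v',v)$ when the payoff is $r$, the current reference point is $v$ and that of the next state is $v'$.

**Assumption 1** *For each payoff $r$: (i) $G(r,\cdot,\cdot)$ is continuous on $I^2$, non-decreasing in $v'$ and strictly decreasing in $v$; (ii) it is Lipschitz in $v$ with constant $K$; (iii) $G(r,\underline v,\underline v)\ge0\ge G(r,\bar v,\bar v)$.*

This covers (1) for a large enough interval $I$. It also covers (2).[^1]

[^1]: Suppose that on $I$ the function $\Psi$ is Lipschitz, increasing in its first argument, strictly decreasing in its second and zero on the diagonal, and that $W(r,\cdot):I\to I$ is increasing and bi-Lipschitz. Put $G(r,v',v)=\Psi(v',w)+W(r,w)-v$, where $w\in I$ brings $W(r,w)$ closest to $v$. This satisfies Assumption 1 and agrees with (2) when $v\in W(r,I)$.

The agent holds reference points $V_t(s)$ and propensities $q_t(s,a)$. If period $t$ is her $n$th visit to $s$, she chooses $a$ with probability

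$$\frac{q_t(s,a)}{\sum_{a'}q_t(s,a')}. \tag{3}$$

She experiences the gain $\delta_t=G(r_t,V_t(s_{t+1}),V_t(s))$ and sets

$$V_{t+1}(s)=V_t(s)+\alpha_n\delta_t, \tag{4}$$

$$q_{t+1}(s,a)=\max\{\nu_{n+1},\ q_t(s,a)+\delta_t\mathbf 1(a=a_t)\}\qquad\text{for all }a. \tag{5}$$

Nothing changes in other states. Initial values are arbitrary subject to $V_0(s)\in I$ and $q_0(s,a)\ge\nu_1$.

**Assumption 2** *The step size is $\alpha_n=\bar\alpha(n+n_0)^{-\omega}$, where $\bar\alpha>0$, $n_0\ge0$, $\tfrac12<\omega\le1$ and $\alpha_1K\le1$. The floor is $\nu_n=\nu n^\rho$, where $\nu>0$ and $0\le\rho<2\omega-1$.*

The floor is *fixed* if $\rho=0$ and *growing* otherwise. Since $v+\alpha_nG(r,v',v)$ is non-decreasing in both $v$ and $v'$, reference points remain in $I$.

To describe the associated preferences, define the expected gain

$$g(s,a,b;V,v)=\sum_{r,s'}p(r,s'\mid s,a,b)\,G(r,V(s'),v)$$

and extend it linearly to mixed actions $x$. Let $U(s,x,b;V)$ be its unique zero in $v\in I$. Under (2) with a non-random current payoff, $U=W(r,GC(V(s')))$. The maxmin operator is

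$$TV(s)=\max_x\min_bU(s,x,b;V). \tag{6}$$

**Here $x$ ranges over pure actions if the floor is fixed and over mixed actions if it is growing.**

In a decision problem the two definitions coincide and $V=TV$ is the Bellman equation. With linear gains and mixed actions it is the equation of Shapley (1953).

The operator $T$ is continuous and monotone on $I^S$. By Tarski's theorem it has a least fixed point $V^-$ and a greatest fixed point $V^+$, and

$$V\ge TV\ \Rightarrow\ V\ge V^-,\qquad V\le TV\ \Rightarrow\ V\le V^+. \tag{7}$$

When the fixed point is unique it is written $V^*$.

Uniqueness holds under (1), since $T$ is then a contraction. The same is true in decision problems under the discounting and subinvariance assumptions of Beggs (2015). It also holds in decision problems with positive non-random payoffs, a CES aggregator and a positively homogeneous certainty equivalent. There $T(\lambda V)<\lambda TV$ in every state for $\lambda>1$, so the least $\lambda$ with $V^+\le\lambda V^-$ cannot exceed one.

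## 4. Learning in a Static Environment

This section gives an informal account of the mechanism when there is one state. Let $v_n$ be the reference point and $Z_n$ the sum of the propensities. Let $\ell_n\ge0$ be the amount added by truncation, so that $Z_{n+1}=Z_n+\delta_n+\ell_n$. Define

$$M_n=v_n-\alpha_nZ_n.$$

This is roughly where the reference point would stand if a run of losses used up all the agent's propensities. The gain cancels when $M_n$ is differenced:

$$M_{n+1}-M_n=(\alpha_n-\alpha_{n+1})Z_{n+1}-\alpha_n\ell_n. \tag{8}$$

So $M_n$ can fall only through truncation. An opponent might reward an action until it becomes a habit and then punish it. Apart from truncation, however, he can take back no more than he gave.

Now suppose that some action guarantees a certainty equivalent above $y$, while $M_n$ is well below $y$. There are two cases.

If $v_n>y$, then $Z_n$ is at least of order $1/\alpha_n$. With a fixed floor, actions near the floor are chosen with probability at most of order $\alpha_n$. Truncation therefore lowers $M_n$ by at most order $\alpha_n^2$ in expectation, and these losses are summable.

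If $v_n\le y$, the safe action has a positive expected gain. The logarithm of its propensity then rises at a rate of order $1/Z_n$, which is also the order of the rate of truncation. A logarithm cannot rise far, so there can be little truncation.

In neither case can $M_n$ fall appreciably. The proof also shows that it cannot stall below $y$. The argument makes no use of stationarity, so it can be applied in one state while the reference points of other states are moving.

## 5. Learning in a Dynamic Environment

The main result is the following.

**Theorem 1** *Under Assumptions 1 and 2, for any initial conditions and any strategy of the opponent, with probability 1*

$$\liminf_{t\to\infty}V_t(s)\ge V^-(s)\qquad\text{for every recurrent state }s.$$

High reference points would be of little interest if they were unrelated to outcomes. The next result shows that, when $\omega<1$, they are correct on average for each action used with positive frequency. This holds even if play never settles down.

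**Theorem 2** *Under the assumptions of Theorem 1, with probability 1 the sum of the gains obtained from action $a$ during the first $n$ visits to $s$ is $O(n^\omega)$, for all $s$ and $a$. If $\omega<1$, the following also hold with probability 1.*

*(i) If there is one state and $G(r,v',v)=\Psi(r,v)$, the certainty equivalent of the empirical distribution of payoffs has lower limit at least $V^-$.*

*(ii) If $G(r,v',v)=r+\beta v'-v$, then $\liminf_t t^{-1}\sum_{u<t}\big(r_u-(1-\beta)V^-(s_u)\big)\ge0$.*

In a decision problem there is a matching upper bound.

**Theorem 3** *In a decision problem satisfying Assumptions 1 and 2, with probability 1 the limit points of $V_t(s)$ lie in $[V^-(s),V^+(s)]$ for every recurrent $s$. If $T$ has a unique fixed point, then in every recurrent state $V_t(s)\to V^*(s)$, and the proportion of visits on which the chosen action maximizes $U(s,\cdot\,;V^*)$ tends to one.*

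Propensities grow at most linearly, so every action is tried infinitely often in every recurrent state. All states are therefore recurrent if each can be reached from every other under some policy.

Theorem 3 may be compared with Theorem 8 of Beggs (2015), which gives local convergence of Q-learning for smooth, translation-subinvariant preferences. Here convergence is global and almost sure, and the agent never maximizes.

## 6. Extensions

### 6.1 Two Learners

Say that the opponent has *opposite preferences* if his gain function is $-G(r,-v',-v)$, with reference points in $-I$. With linear gains this is a zero-sum game. Suppose also that raising both reference points equally lowers the gain:

$$G(r,v'+d,v+d)<G(r,v',v)\qquad\text{for }d>0, \tag{9}$$

whenever the arguments lie in $I$. This holds under (1).

**Theorem 4** *Suppose Assumptions 1 and 2 and (9) hold. Let both players follow (3)–(5), with opposite preferences, the same step sizes and growing floors. Then $T$ has a unique fixed point. From any initial conditions, with probability 1 their reference points converge to $V^*(s)$ and $-V^*(s)$ in every recurrent state.*

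The players thus learn the value without observing each other's actions. No claim is made that their mixed actions converge.

### 6.2 Other Choice Rules

Replace (3) by choice in proportion to $q_t(s,a)^\gamma$, where $\gamma>0$.

**Theorem 5** *Fix step sizes as in Assumption 2 with $\alpha_1\le1$, and a fixed floor. The conclusion of Theorem 1 holds for all environments, admissible gain functions, opponents and initial conditions if and only if*

$$\sum_n\alpha_n^\gamma=\infty\qquad\text{and}\qquad\sum_n\alpha_n^{1+\gamma}<\infty. \tag{10}$$

*Otherwise it fails in an environment with one state, two actions and linear gains. In particular, $\gamma=1$ is the only exponent for which it holds for every $\omega\in(\frac12,1]$.*

If choice is too responsive, a habit can shut off experimentation permanently. If it is too unresponsive, frequent experiments depress the reference point. The usual action then accumulates gains which an opponent can exploit. For proportional choice, (10) is exactly the standard step-size condition of stochastic approximation.

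## 7. Action Choice

Theorem 3 concerns frequencies. Under regularity conditions the choice probabilities themselves converge, and mistakes can be counted.

**Assumption 3** *The environment is a decision problem with $m\ge2$, and:*

*(i) The chain is irreducible under every deterministic stationary policy.*

*(ii) $T$ has a unique fixed point, and each state has a unique optimal action $a^*(s)$.*

*(iii) $G$ is Lipschitz in $(v',v)$, and $G(r,v',v)+kv$ is non-increasing in $v$ for some $k>0$.*

*(iv) There are weights $d(s)\ge1$ and $\beta_0\in(0,1)$ such that, for all $s$ and all $V$ near $V^*$,*

$$\frac{|U(s,a^*(s);V)-V^*(s)|}{d(s)}\le\beta_0\max_{s'}\frac{|V(s')-V^*(s')|}{d(s')}.$$

Part (iv) holds with $d=1$ in the contraction cases of Section 3. In the homothetic case it holds with $d$ proportional to $V^*$.

For $a\ne a^*(s)$, let $\xi_1,\xi_2,\dots$ be independent copies of $G(r,V^*(s'),V^*(s))$, where $(r,s')\sim p(\cdot\mid s,a)$. Define

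$$\mu(s,a)=-E\xi_1>0,\qquad \frac1{\bar q(s,a)}=E\,\frac1{\nu+\sup_{j\ge0}(\xi_1+\dots+\xi_j)},$$

$$\Theta(s)=\sum_{a\ne a^*(s)}\bar q(s,a)\,\mu(s,a).$$

Thus $\mu$ is the mean loss from the mistake, and $\bar q$ is the long-run harmonic mean of its propensity at the times it is made. Let $N_n(s,a)$ count the choices of $a$ in the first $n$ visits to $s$.

**Theorem 6** *Suppose the agent follows (3)–(5), Assumptions 1–3 hold, the floor is fixed and $\omega<1$. With probability 1, for all $s$ and all $a\ne a^*(s)$,*

$$\frac{N_n(s,a)}{\sqrt n}\ \longrightarrow\ \bar q(s,a)\sqrt{\frac2{\Theta(s)}}. \tag{11}$$

*Moreover the choice probability of $a$ at the $n$th visit is $O(n^{-1/2}\log n)$, and $V_t-V^*=O(t^{-\zeta})$ for every $\zeta<\omega/2$.*

Erev and Roth (1998) cite the power law of practice as a motive for their model. Here it holds with exponent one half, whatever the payoffs and preferences covered by the theorem. The constant does not depend on the step sizes or the initial conditions.

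The reason is that, once reference points are accurate, gains and losses nearly balance. The optimal action's propensity is then approximately the total loss from past mistakes. New mistakes therefore occur at a rate inversely proportional to the number already made.

## 8. Conclusion

A single gain-loss signal can both form recursive values and lead an agent to act on them. With proportional reinforcement it also protects her when the environment is not stationary. The analysis assumes finitely many states and declining step sizes. It leaves open the long-run behavior of mixed actions in games.

## Appendix

### Preliminaries

Let $D>0$ bound $|G|$. The constant $C$ may change from line to line and, in almost sure estimates, may depend on the sample path. Write $\Delta x_n=x_{n+1}-x_n$.

When a state $s$ is fixed, a subscript $n$ refers to the $n$th visit. Thus $v_n$ and $q_n(a)$ are the values before updating, and $s_n'$ is the next state. The expectation $E_n$ is conditional on the history at that visit, including $b_n$ but not $a_n$. Martingale increments are set to zero after the last visit, if there is one.

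The following facts are standard (Williams (1991), Chapter 12).

**(M)** Almost surely, a martingale with bounded increments converges if the sum of its conditional variances is finite, and is of smaller order than that sum otherwise. Consequently, a sum of uniformly bounded non-negative adapted variables and the sum of their conditional means diverge together, and their ratio then tends to one.

The symbol $\chi_n$ denotes a sequence for which $\sum\chi_n$ converges almost surely. It may change from line to line. By (M), $\alpha_n(X_n-E_nX_n)$ is such a sequence whenever $X_n$ is uniformly bounded and determined at the $n$th visit.

**Lemma A1** *Let $p_n\ge0$, let $\sum\chi_n$ converge and let $\liminf\Delta x_n\ge0$. Suppose that for large $n$, $x_n<y$ implies $\Delta x_n\ge p_n+\chi_n$. Then either $\liminf x_n\ge y$, or else $x_n<y$ for all large $n$ and $\sum p_n<\infty$.*

*Proof.* Suppose $x_j\ge y$ infinitely often. If $x_n<y$ and $j$ is the last such index before $n$, then $x_n\ge y+\Delta x_j+\sum_{j<i<n}\chi_i\ge y-o(1)$. Otherwise $x_n<y$ eventually, and summing the inequality gives $\sum p_n<\infty$. ∎

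The next estimates are proved for two cases at once:

- $\gamma=1$, with any floor allowed by Assumption 2;
- a fixed floor, with any $\gamma$ satisfying (10).

In both cases

$$\rho<\omega,\qquad\gamma\omega\le1,\qquad\sum\alpha_n^{1+\gamma}\nu_n<\infty. \tag{12}$$

Define $Z_n$, $\ell_n$ and $M_n$ for the state $s$ as in Section 4, so that (8) holds. Put

$$z_n=\alpha_nZ_n,\qquad Y_n=\sum_aq_n(a)^\gamma,\qquad\tau_n=\alpha_n-\alpha_{n+1}.$$

Then $Z_n=O(n)$, $Y_n\asymp Z_n^\gamma$ and $\tau_n\asymp\alpha_n/n$, where $\asymp$ means that the ratio is bounded above and away from zero.

By (5),

$$\ell_n\le m\Delta\nu_n+D\,\mathbf 1\big(q_n(a_n)<\nu_n+D\big).$$

The event in the indicator has conditional probability at most $m(\nu_n+D)^\gamma/Y_n\le C\nu_n/Y_n$. Also $\sum\alpha_n\Delta\nu_n<\infty$. Hence (8) gives, for a deterministic $C_1>0$,

$$\Delta M_n\ge\tau_nZ_{n+1}-C_1\frac{\alpha_n\nu_n}{Y_n}+\chi_n. \tag{13}$$

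Note that $\alpha_n\nu_n/Y_n\to0$. By (12), for every $\theta>0$,

$$\sum_n\frac{\alpha_n\nu_n}{Y_n}\mathbf 1(z_n>\theta)\le C\theta^{-\gamma}\sum_n\alpha_n^{1+\gamma}\nu_n<\infty. \tag{14}$$

**Lemma A2** *Fix $s$, $\hat V\in I^S$ and $y\in I$ with $y<T\hat V(s)$. Let $\mathcal E$ be the event that $s$ is recurrent and $V_t(s_{t+1})\ge\hat V(s_{t+1})$ for all large $t$. In either case above, $\liminf v_n\ge y$ almost surely on $\mathcal E$.*

*Proof.* **Step 1: a potential for the safe action.** There are $\epsilon>0$ and an $x$ allowed in (6) such that $g(s,x,b;\hat V,y)\ge2\epsilon$ for all $b$. Put

$$h(q)=\int_0^q(u+\kappa)^{-\gamma}du,\qquad H_n=\sum_ax(a)h(q_n(a))\ge0.$$

For $\gamma=1$ this is a logarithmic potential of the kind familiar from replicator dynamics and Beggs (2005). By Taylor's theorem one can choose $\kappa\ge1+2D$ so large that

$$h(q+\delta)-h(q)\ge(\delta-\epsilon)(q+\kappa)^{-\gamma}\qquad\text{for }q\ge0,\ |\delta|\le D.$$

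Let $\hat\delta_n=G(r_n,\hat V(s_n'),y)$ if $v_n\le y$, and $\hat\delta_n=-D$ otherwise. Put

$$\eta_n=x(a_n)(\hat\delta_n-\epsilon)(q_n(a_n)+\kappa)^{-\gamma}.$$

On $\mathcal E$, monotonicity gives $\delta_n\ge\hat\delta_n$ for large $n$. Truncation only raises $H_n$, so $\Delta H_n\ge\eta_n$ for large $n$.

When $v_n\le y$,

$$E_n\eta_n=\frac1{Y_n}\sum_ax(a)\Big(\frac{q_n(a)}{q_n(a)+\kappa}\Big)^\gamma\big(g(s,a,b_n;\hat V,y)-\epsilon\big).$$

If the floor is fixed, $x$ is pure and the sum is at least $\epsilon(\nu/(\nu+\kappa))^\gamma$. If the floor grows, the ratios tend to one uniformly and the sum is eventually at least $\epsilon/2$. There is therefore a deterministic $c_0>0$ such that, for large $n$,

$$E_n\eta_n\ge\frac{c_0-C\mathbf 1(v_n>y)}{Y_n},\qquad|\eta_n|\le\frac C{\nu_n},\qquad E_n\eta_n^2\le\frac C{Y_n}. \tag{15}$$

These bounds hold whether or not $\mathcal E$ occurs.

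**Step 2: offsetting truncation.** Define

$$\tilde M_n=M_n+\frac{C_1}{c_0}\alpha_n\nu_nH_n.$$

For every $\theta>0$ there is $C_\theta$ such that

$$\nu_nH_n\le\theta Z_n+C_\theta\nu_n\log(n+1). \tag{16}$$

For $\gamma=1$ this follows from $Z_n=O(n)$. For a fixed floor it follows from $h(q)=o(q)$. In particular,

$$M_n\le\tilde M_n\le v_n+o(1). \tag{17}$$

Now $\Delta(\alpha_n\nu_nH_n)=\alpha_n\nu_n\Delta H_n+H_{n+1}\Delta(\alpha_n\nu_n)$, and $|\Delta(\alpha_n\nu_n)|\le C\tau_n\nu_{n+1}$. By (16), the second term, multiplied by $C_1/c_0$, is bounded in absolute value by $\frac12\tau_nZ_{n+1}$ plus a summable sequence. On $\mathcal E$ the first term is eventually at least $\alpha_n\nu_nE_n\eta_n+\chi_n$, because $\nu_n\eta_n$ is bounded. Combining this with (13) and (15) gives, on $\mathcal E$ and for large $n$,

$$\Delta\tilde M_n\ge\tfrac12\tau_nZ_{n+1}-C\frac{\alpha_n\nu_n}{Y_n}\mathbf 1(v_n>y)+\chi_n.$$

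In particular $\liminf\Delta\tilde M_n\ge0$.

Fix $\theta>0$. If $\tilde M_n<y-\theta$ and $v_n>y$, then $z_n=v_n-M_n>\theta$. By (14), therefore,

$$\tilde M_n<y-\theta\quad\Longrightarrow\quad\Delta\tilde M_n\ge\tfrac12\tau_nZ_{n+1}+\chi_n.$$

By Lemma A1, either $\liminf\tilde M_n\ge y-\theta$, or

$$M_n<y-\theta\ \text{ for all large }n\qquad\text{and}\qquad\sum z_n/n<\infty. \tag{18}$$

By (17), and since $\theta$ is arbitrary, it remains only to exclude (18).

**Step 3: the process cannot stall.** Suppose (18) holds. Put $\lambda_n=n^{\gamma\omega-1}$, which is non-increasing and at most one. Let

$$P_N=\sum_{n\le N}\frac{\lambda_n}{Y_n}\asymp\sum_{n\le N}\frac1{nz_n^\gamma}.$$

For every $\theta'>0$, (18) implies $\sum n^{-1}\mathbf 1(z_n>\theta')<\infty$. This has two consequences. First, $P_N/\log N\to\infty$. Second, since $v_n>y$ eventually implies $z_n>\theta$, the series $\sum\lambda_nY_n^{-1}\mathbf 1(v_n>y)$ converges.

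By (15), the martingale $\sum_{n\le N}\lambda_n(\eta_n-E_n\eta_n)$ has conditional variances summing to at most $CP_N$. It is therefore $o(P_N)$. Hence

$$\sum_{n\le N}\lambda_n\Delta H_n\ge(c_0-o(1))P_N. \tag{19}$$

Summation by parts bounds the left side above by

$$\lambda_NH_{N+1}+\sum_{n=2}^N(\lambda_{n-1}-\lambda_n)H_n.$$

If $\gamma\ge1$, then $H_n=O(\log n)$ and this bound is $O(\log N)$. If $\gamma<1$, then $H_n\le CZ_n^{1-\gamma}$, so $\lambda_nH_n\le C(1+z_n)$. Since $\lambda_{n-1}-\lambda_n\le C\lambda_n/n$, the bound is then $O(\log N)$ along the infinitely many $N$ with $z_{N+1}\le1$. Either way (19) is contradicted. ∎

### Proof of Theorem 1

The passage from one state to many uses monotonicity, in the spirit of Tsitsiklis (1994). Let $I_0$ be a countable dense subset of $I$ containing its endpoints. With probability 1, Lemma A2 holds simultaneously for all $s$, all $\hat V\in I_0^S$ and all $y\in I_0$.

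On such a path define $F(s)=\liminf V_t(s)$ for recurrent $s$, and $F(s)=\bar v$ otherwise. Take $\hat V\in I_0^S$ such that each coordinate is either strictly below that of $F$ or equal to $\underline v$. Eventually only recurrent states are visited, so $V_t(s_{t+1})\ge\hat V(s_{t+1})$ for large $t$. Lemma A2 gives $F(s)\ge T\hat V(s)$ for every recurrent $s$.

Let $\hat V\to F$. By continuity $F(s)\ge TF(s)$ in recurrent states. In other states this is trivial. So $F\ge V^-$ by (7). ∎

### Proof of Theorem 2

Fix a recurrent state. If $M_n<\underline v-1$, then $z_n>1$. Apply Lemma A1 to $M_n$ at this level, using (13) and (14). The second alternative would give both $z_n>1$ eventually and $\sum z_n/n<\infty$, which is impossible. So $M_n$ is bounded below and $Z_n=O(n^\omega)$.

Summation by parts gives

$$\Big|\sum_{j\le n}\delta_j\Big|=\Big|\sum_{j\le n}\frac{\Delta v_j}{\alpha_j}\Big|\le\frac{\bar v-\underline v}{\alpha_n}.$$

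Hence $\sum_{j\le n}\ell_j=Z_{n+1}-Z_1-\sum_{j\le n}\delta_j=O(n^\omega)$. The cumulative gain from an action is the change in its propensity less its part of the total truncation. Both are $O(n^\omega)$.

Now let $\omega<1$, so that $\sum_{u<t}\delta_u=o(t)$.

For (i), take $y\in I$ with $y<V^-$. By Theorem 1 and strict monotonicity, $\Psi(r_u,y)-\delta_u$ is eventually bounded below by a positive constant. The empirical mean of $\Psi(r_u,y)$ is therefore eventually positive, so the empirical certainty equivalent exceeds $y$.

For (ii), note that $V_u(s_{u+1})-V_{u+1}(s_{u+1})\to0$. Summing the gains gives $\sum_{u<t}r_u=(1-\beta)\sum_{u<t}V_u(s_u)+o(t)$. Now apply Theorem 1. ∎

### Proof of Theorem 3

Fix $s$, $\hat V\in I^S$ and $y\in I$ with $y>T\hat V(s)$. Then $g(s,a;\hat V,y)\le-\epsilon$ for all $a$ and some $\epsilon>0$. Suppose that $s$ is recurrent and that eventually $V_t(s_{t+1})\le\hat V(s_{t+1})$. For large $n$ with $v_n>y$,

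$$\Delta v_n\le\alpha_nG(r_n,\hat V(s_n'),y)\le-\epsilon\alpha_n+\chi_n.$$

Lemma A1 applied to $-v_n$ gives $\limsup v_n\le y$.

Put $F(s)=\limsup V_t(s)$ in recurrent states and $F(s)=\underline v$ otherwise. Approximating $F$ from above by vectors in $I_0^S$, as in the proof of Theorem 1, gives $F\le TF$. So $F\le V^+$. Together with Theorem 1 this proves the claims about values.

Suppose the fixed point is unique. Then $\sum\alpha_n\delta_n$ converges, so $\sum_{j\le n}\delta_j=o(n)$ by Kronecker's lemma. Also $\delta_n=G(r_n,V^*(s_n'),V^*(s))+o(1)$. By (M), conditioning on $a_n$ as well,

$$\sum_aN_n(s,a)\,g(s,a;V^*,V^*(s))=o(n).$$

Each expected gain in this sum is non-positive, and it is zero only if $a$ is optimal. So $N_n(s,a)=o(n)$ for every other action. ∎

### Proof of Theorem 4

By (9) and monotonicity,

$$G(r,v'+d',v+d)-G(r,v',v)<0\qquad\text{if }d>0\text{ and }d'\le d. \tag{20}$$

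With mixed actions, $TV(s)$ is the unique $v$ at which the matrix game $g(s,\cdot,\cdot\,;V,v)$ has value zero. Suppose $V^+-V^-$ had a positive maximum, attained at $s$. By (20), every entry of the matrix at $(V^+,V^+(s))$ would be smaller than the corresponding entry at $(V^-,V^-(s))$. Both games have value zero, so this is impossible. The fixed point is therefore unique.

By the minimax theorem the opponent's operator is $V\mapsto-T(-V)$. Let $\tilde V_t$ be the negative of his vector of reference points. Theorem 1, applied to each player, gives

$$\limsup\tilde V_t(s)\le V^*(s)\le\liminf V_t(s)$$

in recurrent states.

Both $V_t$ and $\tilde V_t$ obey (4) with the same $G$, outcomes and step sizes. Let $d^*$ be the largest upper limit of $V_t(s)-\tilde V_t(s)$ over recurrent $s$, and suppose $d^*>0$. By compactness there is $\theta>0$ such that the left side of (20) is at most $-\theta$ whenever $d\ge d^*-\theta$ and $d'\le d^*+\theta$.

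So at late visits the difference $V_t(s)-\tilde V_t(s)$ falls by at least $\theta\alpha_n$ whenever it exceeds $d^*-\theta$. By Lemma A1 its upper limit is at most $d^*-\theta$ in every recurrent state, a contradiction. Hence $d^*\le0$. Combined with the display above, this shows that both sequences converge to $V^*(s)$. ∎

### Proof of Theorem 5

Lemma A2 was proved under (10), and the proof of Theorem 1 makes no other use of the choice rule. This gives sufficiency.

For necessity take one state, two actions, $G=r-v$, $v_1=0$ and $q_1(1)=q_1(2)=\nu$. The opponent sets the payoff of action 2.

**Case 1: $\gamma\omega>1$.** Action 1 pays 2, and action 2 pays 0 or 1. Take $I=[0,2]$, so $V^-=2$. Choose $\sigma\in(1/\gamma,\omega)$ and a large $N$, and put $X_n=q_n(2)-\nu$. The opponent sets the payoff to 1 if $n\ge N$ and $X_n<n^\sigma$, and to 0 otherwise.

Consider the path on which action 2 is always chosen. On it $v_n\in[0,1]$, truncation never occurs, and $0\le X_n\le n^\sigma+1$. For $n\ge N$,

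$$v_{n+1}=\alpha_nX_{n+1}+\sum_{j=N+1}^n\tau_{j-1}X_j\le CN^{\sigma-\omega}\le\tfrac12$$

if $N$ is large enough. Thus $X_n$ rises by at least $\frac12$ when it is below $n^\sigma$, and falls by at most $\frac12$ otherwise. Eventually $X_n\ge n^\sigma-1$.

Since $\sigma\gamma>1$, the probabilities of choosing action 1 along this path are summable. The path therefore has positive probability, and on it $v_n\le\frac12<V^-$.

**Case 2: $(1+\gamma)\omega\le1$.** Here $\gamma<1$ and $\omega<1$. Choose $\epsilon\in(0,\frac14]$ so small that

$$\big(\nu/(48\epsilon)\big)^\gamma\,\bar\alpha^{1+\gamma}>48.$$

Action 1 pays 0, and action 2 pays $\epsilon$ or $-1$. Take $I=[-1,\epsilon]$, so $V^-=0$.

The opponent pays $\epsilon$ until a period $n$ with $q_n(1)=\nu$ and $\alpha_nq_n(2)\ge48\epsilon$. He then pays $-1$ for $\lceil12\epsilon/\alpha_n\rceil$ periods and starts again. Both actions are chosen infinitely often, by (M).

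Suppose that he pays $\epsilon$ forever from some date. If $v_n$ stayed negative, $|v_n|$ would shrink by at least the factor $1-\alpha_n$ each period, and so would be $o(\alpha_n)$. A late choice of action 2 would then make $v_n$ positive. So eventually $v_n\in[0,\epsilon]$.

From then on $q_n(1)$ is non-increasing and $q_n(2)$ is non-decreasing. The probability of action 2 rises to a limit $\pi>0$, and $v_n\to\pi\epsilon$ by Lemma A1. It follows that $q_n(1)=\nu$ eventually. Also $\pi=1$, since $\pi<1$ would imply $q_n(2)\to\infty$.

By Kronecker's lemma, $\sum_{j<n}\delta_j=o(1/\alpha_n)$. Writing $N_n$ for the number of choices of action 1, this gives

$$q_n(2)=(\epsilon+o(1))N_n+o(1/\alpha_n).$$

As the opponent never switches, $q_n(2)<48\epsilon/\alpha_n$ for large $n$. By (M), $N_n\ge(1-o(1))\,n\,(\nu\alpha_n/(48\epsilon))^\gamma$. Since $\liminf n\alpha_n^{1+\gamma}\ge\bar\alpha^{1+\gamma}$, the choice of $\epsilon$ gives $\liminf\alpha_nq_n(2)>48\epsilon$. This is a contradiction.

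There are therefore infinitely many punishment phases. In a late phase $q(2)\ge q(1)$ throughout, because the difference falls by at most 2 per period. The expected gain is then at most $-\frac14$ as long as $v\ge-\epsilon$. The step sizes in the phase sum to $12\epsilon+o(1)$, and the martingale part of the change in $v$ is $o(1)$.

If $v$ stayed at or above $-\epsilon$, it would thus fall by at least $3\epsilon-o(1)$ from a level of at most $\epsilon$, which is impossible. Hence $\liminf v_n\le-\epsilon<V^-$ almost surely.

Finally, (10) says that $1/\omega-1<\gamma\le1/\omega$. This holds for all $\omega\in(\frac12,1]$ exactly when $\gamma=1$. ∎

### Proof of Theorem 6

A sharper potential is needed near $V^*$.

**Lemma A3** *Fix a bounded random variable $\xi$ with mean zero and constants $c,K'>0$. There are $C,\epsilon_0>0$ with the following property. For $0<\epsilon\le\epsilon_0$ and $\Lambda\ge1$, put $L=\Lambda\log(\Lambda/\epsilon)$. There is a non-decreasing function $f$, with $0\le f\le CL^2/\epsilon$, such that*

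$$|f(q+\delta)-f(q)|\le CL,\qquad E[f(q+\delta)-f(q)]\ge\frac\Lambda q-c\epsilon$$

*whenever $q\ge\nu$, $|\delta|\le D$, $|\delta-\xi|\le K'\epsilon$ and $E\delta\ge2c\epsilon$.*

*Proof.* In each case $f$ is defined by its derivative and vanishes at the left end of its domain.

Suppose $E\xi^2>0$. For $q\ge-D$ write $u=q+D+2$ and set

$$f'(q)=(C'\Lambda\log u-\epsilon'u)^+,\qquad\epsilon'=2c\epsilon/D^2,$$

where $C'\ge1$. The expression in brackets is concave, and it is positive at $u=2$ when $\epsilon$ is small. Hence $f''\ge C'\Lambda/u-\epsilon'$ almost everywhere. For small $\epsilon$, $E\delta^2\ge\frac12E\xi^2$. Since $f'(q)E\delta\ge0$, Taylor's formula gives

$$E[f(q+\delta)-f(q)]\ge\frac{C'\Lambda E\xi^2}{4(q+2D+2)}-c\epsilon.$$

This is at least $\Lambda/q-c\epsilon$ for all $q\ge\nu$ if $C'$ is large. The other bounds follow because $f'\le CL$ and $f'$ vanishes for $u\ge CL/\epsilon$.

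Suppose instead that $\xi=0$, so $|\delta|\le K'\epsilon\le\nu/2$ for small $\epsilon$. For $q\ge\nu/2$ set

$$f'(q)=\Big(\frac\Lambda{c\epsilon q}-\frac12\Big)^+.$$

Then $f'(q)E\delta\ge2\Lambda/q-c\epsilon$. The Taylor remainder is at most $2K'^2\epsilon\Lambda/(cq^2)$ in absolute value, which is at most $\Lambda/q$ for small $\epsilon$. The increments of $f$ are at most $C\Lambda$, and $f\le CL/\epsilon$. ∎

**Step 1: visits.** Fix $s$. Starting from $\{s\}$, repeatedly add any state from which every action enters the current set with positive probability. This exhausts $S$, since otherwise some policy would never reach $s$ from the remaining states. So after any history, $s$ is visited within $|S|$ periods with probability bounded away from zero.

By the Borel-Cantelli lemma, the gaps between visits up to time $t$ are $O(\log t)$. In particular all states are recurrent, and $V_t\to V^*$ by Theorem 3. Every action is chosen infinitely often in every state, by (M) and $Z_n=O(n)$.

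**Step 2: propensities of inferior actions.** Fix $s$ and $a\ne a^*(s)$, and index the choices of $a$ in $s$ by $j$. The outcomes are independent and identically distributed. The gains are $\xi_j+o(1)$, with $\xi_j$ as in Section 7.

For rational $\theta$ with $|\theta|<\mu(s,a)$, define

$$q_1^\theta=\nu,\qquad q^\theta_{j+1}=\max\{\nu,\ q_j^\theta+\xi_j+\theta\}.$$

This is a Lindley recursion with negative drift. It is regenerative with finite mean cycle length, and its stationary law is that of $\nu+\sup_{j\ge0}\sum_{i\le j}(\xi_i+\theta)$ (Asmussen (2003), Section III.6 and Chapter VI). That law dominates the law of each $q_j^\theta$ and has an exponential tail by Hoeffding's inequality. So $q_j^\theta=O(\log j)$.

These recursions and the actual propensity $q_j$ all return to $\nu$ infinitely often. By monotonicity, for $\theta>0$ one has $q_j^{-\theta}\le q_j\le q_j^\theta$ eventually. Apply the ergodic theorem to the bounds and let $\theta\to0$, using bounded convergence. This gives

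$$q_j=O(\log j),\qquad\frac1J\sum_{j\le J}\frac1{q_j}\to\frac1{\bar q(s,a)}. \tag{21}$$

**Step 3: the rate for reference points.** Put $e_t(s)=(V_t(s)-V^*(s))/d(s)$, and let $\|\cdot\|$ be the supremum norm. Fix $0<\zeta<\omega/2$ and choose

$$\omega<\omega'<\min\{1,2(\omega-\zeta)\},\qquad\beta_0<\beta_1<\beta_2<1.$$

Put $c=k(\beta_1-\beta_0)/2$. Let $\epsilon_0\le1$ be a sufficiently small power of $\beta_2$.

*Claim.* Almost surely, for all large $t$ and all powers $\epsilon$ of $\beta_2$ in $[t^{-\zeta},\epsilon_0]$: if $\|e_u\|\le\epsilon$ throughout the window $t-t^{\omega'}\le u\le t$, then $\|e_t\|\le\beta_2\epsilon$.

To prove this, fix $s$, $t$ and $\epsilon$, and put $\Lambda=(\log t)^2$. In this step $u$ is calendar time. Write $q_u^*$ for the propensity of $a^*(s)$, $Z_u$ for the total propensity in $s$, and $\hat\alpha_u$ for the step size used in period $u$.

Call a visit to $s$ in the window *low* if, before the action is chosen,

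- $\|e_u\|\le\epsilon$ and $e_u(s)\le-\beta_1\epsilon$;
- $(D+c)(Z_u-q_u^*)\le\Lambda$;
- $s$ has been visited at least $t/\Lambda$ times.

By Steps 1 and 2, the last two conditions hold throughout the window when $t$ is large.

At a low visit, Assumption 3(iv) gives $U(s,a^*(s);V_u)\ge V_u(s)+(\beta_1-\beta_0)\epsilon$. By Assumption 3(iii), the optimal action then has expected gain at least $2c\epsilon$. Its gain is within $K'\epsilon$ of the mean-zero variable $G(r,V^*(s'),V^*(s))$, for a fixed $K'$. Take $f$ from Lemma A3 and put

$$\eta_u=\mathbf 1(a_u=a^*(s))\big(f(q_u^*+\delta_u)-f(q_u^*)\big).$$

At a low visit,

$$E_u(\delta_u+\eta_u)\ge\frac{c\epsilon q_u^*+\Lambda-D(Z_u-q_u^*)}{Z_u}\ge c\epsilon. \tag{22}$$

At low visits the terms $\hat\alpha_u(\delta_u+\eta_u)$ have a deterministic bound $t^{-\omega+o(1)}$. The window contains at most $t^{\omega'}+1$ periods, and $\omega-\omega'/2>\zeta$. Apply the Azuma-Hoeffding inequality, a union bound and the Borel-Cantelli lemma. Almost surely, sums of these terms over the low visits in a subinterval differ from the sums of their conditional means by $o(t^{-\zeta})$. This is uniform over subintervals, $s$ and $\epsilon$.

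Suppose the hypothesis of the claim holds but $e_t(s)<-\beta_2\epsilon$. Let $[u_0,t]$ be the longest final part of the window on which $e_u(s)\le-\beta_1\epsilon$. All visits to $s$ in $[u_0,t)$ are low, and the following sums are over those visits.

Since $f$ is non-decreasing, $\eta_u\le f(q_{u+1}^*)-f(q_u^*)$. Step sizes decrease from one visit to the next, so summation by parts gives

$$\sum\hat\alpha_u\eta_u\le(\max\hat\alpha_u)\sup f\le t^{-\omega+o(1)}/\epsilon=o(\epsilon).$$

With (22), this yields

$$d(s)\big(e_t(s)-e_{u_0}(s)\big)\ge c\epsilon\sum\hat\alpha_u-o(\epsilon).$$

If $u_0$ is the first period of the window, then $\sum\hat\alpha_u\ge t^{\omega'-\omega}/(C\log t)\to\infty$. This contradicts $\|e_u\|\le\epsilon$. Otherwise $e_{u_0}(s)\ge-\beta_1\epsilon-o(\epsilon)$, because a single step is $o(\epsilon)$. Then $e_t(s)\ge-\beta_1\epsilon-o(\epsilon)$, again a contradiction.

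For the upper bound, suppose $\|e_u\|\le\epsilon$ and $e_u(s)\ge\beta_1\epsilon$. Every action then has expected gain at most $-2c\epsilon$. For the optimal action this follows from Assumption 3. For the others it follows from $\mu(s,a)>0$, as $\epsilon_0$ is small. The same argument, with signs reversed and $\eta_u=0$, excludes $e_t(s)>\beta_2\epsilon$. This proves the claim.

For large $t$, $\|e_u\|\le\epsilon_0$ on $[t/2,t]$. Each application of the claim multiplies the bound by $\beta_2$ and removes at most $t^{\omega'}+1$ periods from the left of this interval. It can be applied while the bound is at least $(t/2)^{-\zeta}$. Only $O(\log t)$ applications are needed, and $t^{\omega'}\log t=o(t)$. Hence $\|e_t\|=O(t^{-\zeta})$.

**Step 4: counting mistakes.** Fix $s$, suppress it from the notation, and index by visits again. Since $\omega<1$, one can take $\zeta\in(\omega-\frac12,\frac\omega2)$. Step 3 gives $v_n-V^*(s)=O(n^{-\zeta})$. Summation by parts then yields

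$$\sum_{j\le n}\delta_j=\sum_{j\le n}\frac{\Delta v_j}{\alpha_j}=O(n^{\omega-\zeta})=o(\sqrt n). \tag{23}$$

Let $R_n=\sum_{j\le n}1/Z_j$, which tends to infinity. For every action $a$, the variable $\mathbf 1(a_j=a)/q_j(a)$ has conditional mean $1/Z_j$. So by (M),

$$\sum_{j\le n}\frac{\mathbf 1(a_j=a)}{q_j(a)}\sim R_n. \tag{24}$$

By (21), $N_n(a)\sim\bar q(a)R_n$ for $a\ne a^*$. By the law of large numbers, the total gain from inferior actions is $-(\Theta+o(1))R_n$.

Let $L_n^*$ be the total amount added to the propensity of $a^*$ by truncation in the first $n$ visits. Then (23) gives

$$q_{n+1}(a^*)=(\Theta+o(1))R_n+o(\sqrt n)+L_n^*. \tag{25}$$

Truncation adds at most $D$, and only when $a^*$ is chosen with propensity below $\nu+D$. So $0\le L_n^*\le CR_n$ by (24).

Together with (21) and (25), this gives $\max_{j\le n}Z_j\le C(R_n+\sqrt n)$. But $R_n\ge n/\max_{j\le n}Z_j$, so $\liminf R_n/\sqrt n>0$.

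Now (25) shows that $q_n(a^*)\to\infty$, so $L_n^*$ is eventually constant. Therefore $Z_n\sim\Theta R_n$, and

$$R_n^2-R_{n-1}^2=\frac{R_n+R_{n-1}}{Z_n}\to\frac2\Theta.$$

Thus $R_n\sim\sqrt{2n/\Theta}$, which proves (11). Finally $Z_n\sim\sqrt{2\Theta n}$, and (21) gives the bound on choice probabilities. ∎
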